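\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\One}{\mathbf{1}}

\begin{document}

\title{Complexity of Bilevel Pricing over Minimum-Cost Flows with a Fixed Number of Tolls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pricing over Minimum-Cost Flows with a Fixed Number of Tolls}
\institute{}
\maketitle

\begin{abstract}
Sugishita and Carvalho proved that bilevel pricing is NP-complete with a single price, using a general linear program as the follower and a linear objective for the leader. Network pricing with shortest-path followers, in contrast, is polynomial for any fixed number of tolls. We show that hardness already arises when the leader maximizes revenue and the follower solves a minimum-cost flow problem. With one tolled arc, this problem is weakly NP-complete on uncapacitated acyclic planar networks of treewidth at most three, and polynomial on networks of treewidth at most two. We then determine its running time for every fixed number $k$ of tolled arcs. Up to factors polynomial in the input size, it can be solved in time $W^k$, where $W$ is the largest number in the integral input, and approximated within a factor $1-\varepsilon$ in time $(1/\varepsilon)^k$. Under the Strong Exponential Time Hypothesis, neither exponent can be lowered, even on uncapacitated acyclic networks. The proof constructs small networks whose demand stays close to a constant-revenue curve at a number of different tolls that is nearly linear in $W$.
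\end{abstract}

\section{Introduction}

In a bilevel pricing problem, a \emph{leader} puts prices on some activities, and a \emph{follower} then chooses a cheapest plan at those prices. We study the case in which the plan is a minimum-cost flow, the prices are tolls on a few arcs, and the leader collects the tolls. Ties are broken in favor of the leader (the \emph{optimistic} variant). Our lower bounds also hold for the value of the \emph{pessimistic} variant.

Bilevel linear programming (LP) is NP-hard~\cite{Jeroslow}, and recent work asks which dimensions of the problem are responsible. Sugishita and Carvalho~\cite{SC} and, independently, Ketkov and Prokopyev~\cite{KP} showed that one upper-level variable is enough for hardness. Buchheim and Duer~\cite{BD} studied parameters of the follower, and Boveroux \textit{et al.}~\cite{BCLL} treated a scalar parameter in the constraint matrix. Our starting point is another theorem of~\cite{SC}: bilevel pricing is NP-complete when a single price enters a single cost coefficient. The follower in that reduction is a specially designed LP, and the leader's objective is a linear function of the follower's solution.

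The pricing models used in transportation have much more structure. The follower solves a network problem, and the leader maximizes revenue. In the network pricing problem of Labb\'e \textit{et al.}~\cite{LMS}, every commodity takes a shortest path. That problem is polynomial for a fixed number of tolls~\cite{BCN}, a contrast pointed out in~\cite{SC}. In the freight tariff-setting model of Brotcorne \textit{et al.}~\cite{BLMS}, the follower instead ships one good from several origins to several destinations. This raises two questions. Does single-price hardness extend to such a follower? If so, how strong can it be made?

We answer both. With one tolled arc, revenue maximization against a minimum-cost flow follower is NP-complete on uncapacitated acyclic planar networks of treewidth at most three, and it is polynomial at treewidth two. The hardness needs large numbers. The bilevel LP reduction of~\cite{SC} can trade its large constants for auxiliary variables, but with $k$ tolls and data at most $W$, our problem is solvable in time $W^k$ times a polynomial. It also has an approximation scheme whose dependence on the accuracy is $(1/\varepsilon)^k$. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), the exponent $k$ is optimal in both bounds, for every fixed $k$. In this sense, no algorithm improves on trying all integral tolls.

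The closest earlier constructions concern parametric flows. Zadeh~\cite{Zadeh} gave networks on which the successive shortest path algorithm takes exponentially many steps. Disser and Skutella~\cite{DS} placed two perturbed copies of such a network in parallel, and proved that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. Our NP-hardness proof adapts their idea to the revenue objective. It uses a demand curve that is essentially linear, so only a small part of the toll range can be nearly optimal.

For the tight bound we need a new construction. Almost constant revenue with a small hidden increase is a familiar source of lower bounds when demand is unknown and must be learned~\cite{KL}. Here the network is given explicitly, so it has to compute the constant-revenue curve itself, with few arcs and with numbers barely larger than the number of candidate tolls. We show that a flow network can do this. As in~\cite{SC}, the follower extracts digits of the leader's variable through iterated piecewise-linear maps, which are enforced by decreasing weights. We add a way of shifting the demand by a prescribed function of any bounded number of these digits.

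\textbf{Paper Structure.}
Section~\ref{sec:main} defines the problem and states the three theorems. Section~\ref{sec:aux} develops the network constructions. Sections~\ref{sec:np} and~\ref{sec:seth} prove the two hardness results, and Section~\ref{sec:alg} gives the matching algorithms. Section~\ref{sec:conc} lists open questions.

\textbf{Conventions.}
We write $[n]=\{1,\dots,n\}$ and $\One$ for the all-ones vector. Networks are given as lists of arcs, with numbers in binary. They may have parallel arcs but no loops. Planarity and treewidth refer to the underlying undirected graph. SETH~\cite{IP} states that for every $\gamma>0$ there is an $r$ such that $r$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\gamma)n})$. For standard facts on flows and total unimodularity we refer to~\cite{AMO,Schrijver}.

\section{Main Results}
\label{sec:main}

An instance consists of a directed graph with node-arc incidence matrix $N$, integral supplies $b$, integral costs $c\ge0$, capacities $u\ge 0$ that are integral or infinite, and a set $T$ of $k$ tolled arcs. The problem is
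\begin{equation}
\label{P}\tag{P}
\OPT=\max_{\theta\ge0,\,f}\Bigl\{\theta^\top f_T:\
f\in\operatorname*{arg\,min}_{f'}\{c^\top f'+\theta^\top f'_T: Nf'=b,\ 0\le f'\le u\}\Bigr\}.
\end{equation}
As usual in network pricing, we assume throughout that some feasible flow avoids $T$. The maximum is then attained (Lemma~\ref{lem:integer}). The decision version asks whether $\OPT$ is at least a given number. We denote the input size by $L$, and the largest absolute value of a finite entry of $b,c,u$ by $W$, taking $W\ge1$. An instance is \emph{uncapacitated} if all capacities are infinite.

\begin{theorem}
\label{thm:np}
For $k=1$, the decision version of~\eqref{P} is NP-complete, even on uncapacitated acyclic planar networks of treewidth at most three. For $k=1$ and treewidth at most two, \eqref{P} can be solved in polynomial time.
\end{theorem}

\begin{theorem}
\label{thm:seth}
Assume SETH, and fix $k\ge1$ and $\delta\in(0,1)$. Even on uncapacitated acyclic networks with $k$ tolled arcs, no algorithm
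\begin{enumerate}
\item computes $\OPT$ in time $W^{k-\delta}L^{O(1)}$, or
\item given $\varepsilon\in(0,1)$, computes a number in $[(1-\varepsilon)\OPT,\OPT]$ in time $(1/\varepsilon)^{k-\delta}L^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:alg}
For fixed $k$, an optimal solution of~\eqref{P} can be found in time $W^kL^{O(1)}$, and a feasible solution with revenue at least $(1-\varepsilon)\OPT$ can be found in time $(1/\varepsilon)^kL^{O(1)}$.
\end{theorem}

The hard instances have several origins and destinations. Joining these to a new source and a new sink by capacitated arcs shows that NP-hardness and Theorem~\ref{thm:seth} also hold for one origin-destination pair with capacities.

Let $\varphi(\theta)$ denote the follower's optimal value. If $f$ and $f'$ are optimal for $\theta$ and $\theta'$, adding the two optimality inequalities gives
\begin{equation}
\label{eq:mono}
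(\theta'-\theta)^\top(f'_T-f_T)\le0 .
\end{equation}
Moreover, $f_T$ is a supergradient of the concave function $\varphi$ at $\theta$. The revenue is therefore $\theta^\top\nabla\varphi(\theta)$ wherever $\varphi$ is differentiable.

Both reductions prescribe $\varphi$ by a circuit of maximum gates (Section~\ref{sec:circuits}). For Theorem~\ref{thm:seth}, the circuit splits each toll into a constant number of large digits (Section~\ref{sec:digits}). Tables indexed by these digits (Section~\ref{sec:tables}) are then used twice. They bend the demand so that all choices of digits earn almost the same revenue, and they lower the revenue when the digits falsify a clause.

\section{Auxiliary Results}
\label{sec:aux}

\subsection{Max-Circuits as Flow Problems}
\label{sec:circuits}

Fix an integer $\Theta>0$. A \emph{max-circuit} is a sequence $Z_1,\dots,Z_J$ of functions of $\theta\in\mathbb{R}^k$. The first $k$ are the \emph{inputs} $Z_h=-\min\{\theta_h,\Theta\}$. A \emph{term} is a function $\sigma Z_i+a$, where $\sigma=\pm1$ and the \emph{offset} $a$ is an even integer. Each $Z_j$ with $j>k$ is a \emph{gate}, that is, the maximum of two terms with indices below $j$. These terms are its \emph{arguments}. The \emph{descendants} of $Z_i$ are the gates that use it, directly or through other gates. Integral weights $\lambda_1,\dots,\lambda_J\ge0$ are \emph{dominant} if each $\lambda_i$ is at least the total weight of the descendants of $Z_i$.

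We call $\theta$ \emph{generic} if all its entries are positive and every $Z_j$ is affine near $\theta$. Generic points are dense in the nonnegative orthant. Near a generic point, each gate coincides with one of its arguments. Hence each $\nabla Z_j$ is zero or a signed unit vector.

\begin{lemma}
\label{lem:circuit}
Given a max-circuit with dominant weights, one can construct in polynomial time an uncapacitated acyclic instance of~\eqref{P} with $k$ tolled arcs and at most $4J$ arcs such that
\[
\varphi(\theta)=\mathrm{const}-\sum_{j}\lambda_jZ_j(\theta),
\qquad
\OPT=\sup\{\theta^\top\nabla\varphi(\theta):\theta\text{ generic}\}.
\]
If $\Theta$, the weights and the offsets are at most $H$ in absolute value, then $W\le 2JH$.
\end{lemma}

\begin{proof}
For each $j$, create a node $j^+$ with supply $\lambda_j$ and a node $j^-$ with demand $\lambda_j$. For each input $h$, add two arcs from $h^+$ to $h^-$: a tolled arc of cost $0$ and a toll-free arc of cost $\Theta$. For each argument $\sigma Z_i+a$ of a gate $Z_j$, add the arcs
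\[
j^+\to i^{\sigma},\qquad i^{-\sigma}\to j^-,
\]
both of cost $-a/2$. The order $J^+,\dots,1^+,1^-,\dots,J^-$ is topological.

The follower's dual maximizes $\sum_j\lambda_j(\pi(j^-)-\pi(j^+))$. For each arc $v\to w$, it requires $\pi(w)-\pi(v)$ to be at most the cost of the arc, including any toll. Replacing every $\pi(j^\sigma)$ by $-\pi(j^{-\sigma})$ preserves feasibility and the objective value. By averaging, we may assume $\pi(j^\pm)=\pm z_j/2$. The dual then maximizes $-\sum_j\lambda_jz_j$ subject to $z_h\ge Z_h(\theta)$ for each input, and $z_j\ge\sigma z_i+a$ for each argument of each gate.

The point $z_j=Z_j(\theta)$ is feasible. For any feasible $z$, let $\eta_j\ge0$ be the amount by which $z_j$ exceeds the largest of the lower bounds just listed for it. A maximum is $1$-Lipschitz in the $\ell_\infty$-norm. By induction, $|z_j-\eta_j-Z_j(\theta)|$ is therefore at most the sum of the $\eta_i$ over all $i$ of which $j$ is a descendant. Thus
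\[
\sum_j\lambda_j\bigl(z_j-Z_j(\theta)\bigr)\ \ge\ \sum_i\eta_i\Bigl(\lambda_i-\sum_{j\text{ descendant of }i}\lambda_j\Bigr)\ \ge\ 0 .
\]
By LP duality, a feasible flow exists and $\varphi$ has the stated form. The parallel arcs give a feasible flow that avoids $T$.

To make the costs nonnegative, add to each arc $H$ times the difference between the positions of its head and its tail in the topological order. This adds the same constant to the cost of every feasible flow, and gives $W\le2JH$.

It remains to approximate any feasible pair $(\theta,f)$ by generic tolls. For $\eta\in(0,1)$, take a generic $\theta'$ within distance $\eta^2$ of $(1-\eta)\theta$, and let $f'$ be optimal for $\theta'$. Flows in an acyclic network are bounded, so~\eqref{eq:mono} gives $\theta^\top(f'_T-f_T)\ge-O(\eta)$. Hence $\theta'^\top\nabla\varphi(\theta')\ge\theta^\top f_T-O(\eta)$. Let $\eta\to0$.
\qed
\end{proof}

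At a generic toll, all optimal flows pay the same revenue. The supremum of the pessimistic revenue therefore equals $\OPT$ on these instances, which is why our lower bounds cover both variants.

\subsection{Folds and Digits}
\label{sec:digits}

In this subsection there is one toll $\theta$, and primes denote derivatives. If $V$ is a term and $w$ is even, then $|V|-w$ is a gate. We call it a \emph{fold}. On a sequence of folds, Lemma~\ref{lem:circuit} produces a network of the kind used in~\cite{Zadeh,DS}.

\begin{lemma}
\label{lem:fold}
Let $V_j=|V_{j-1}|-w_j$ with $w_j\ge0$ for $j\in[n]$. Consider a generic toll at which $V_0'=1$, and put $s_j=V_j'\in\{\pm1\}$.
\begin{enumerate}
\item We have $V_0=\sum_{j=1}^ns_jw_j+s_nV_n$.
\item Suppose that $V_0=\sum_{j=1}^n\bar s_jw_j+y$ with $\bar s\in\{\pm1\}^n$, and that $w_j>\sum_{i>j}w_i+|y|$ for all $j$. Then $s=\bar s$ and $s_nV_n=y$.
\end{enumerate}
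\end{lemma}

\begin{proof}
Put $s_0=1$. By the chain rule, $s_j$ is the sign of $s_{j-1}V_{j-1}$. Hence $s_{j-1}V_{j-1}=s_j|V_{j-1}|=s_jw_j+s_jV_j$, and summing gives~(i). For~(ii), suppose $s_i=\bar s_i$ for all $i<j$. Then $s_{j-1}V_{j-1}=\sum_{i\ge j}\bar s_iw_i+y$, whose sign is $\bar s_j$.
\qed
\end{proof}

The rest of Section~\ref{sec:aux} is needed only for Theorem~\ref{thm:seth}. Fix integers $r\ge3$ and $\ell\ge1$, and define
\begin{equation}
\label{eq:param}
\begin{gathered}
q=r^2,\qquad B=2^\ell,\qquad G=32B,\qquad A_i=G^{\,q+r+1-i}\quad(0\le i\le q),\\
R=G^{\,r+2}A_0,\qquad \Theta=R+A_0 .
\end{gathered}
\end{equation}
Whenever these parameters are in use, constants hidden in $O(\cdot)$ depend only on $k$ and $r$, and $\ell$ is large in terms of $k$ and $r$.

Starting from the term $X_0=\min\{\theta,\Theta\}-R$, we build a \emph{chain} of $q$ \emph{blocks} of folds. Block $i\in[q]$ is given by
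\[
V_{i,0}=X_{i-1},\qquad
V_{i,j}=|V_{i,j-1}|-2^{-j}A_{i-1}\ \ (j\in[\ell+1]),\qquad
X_i=V_{i,\ell+1}-15A_i .
\]
Its last fold subtracts $2^{-\ell-1}A_{i-1}=16A_i$, so $X_i\ge-31A_i$. To the chain we attach the function
\[
\Lambda=\sum_{i=1}^q\Bigl(\sum_{j=1}^{\ell}2^{-j}A_{i-1}V_{i,j}+8A_iV_{i,\ell+1}+23A_iX_0\Bigr).
\]
The coefficients of the folds of block $i$ sum to $A_{i-1}-24A_i$. Hence the coefficients of all folds after block $i$ sum to at most $A_i$.

At a generic toll, call $i\in\{0,\dots,q\}$ \emph{regular} if $X_i'=1$ and $X_i\ge-15A_i$. The \emph{depth} of the toll is the largest $m\ge-1$ such that $0,\dots,m$ are all regular. For $i\in[m]$, the $i$-th \emph{digit} is
\[
t_i=31A_i+\sum_{j=1}^{\ell}s_{i,j}\,2^{-j}A_{i-1},\qquad\text{where } s_{i,j}=V_{i,j}' .
\]
As the signs vary, this expression runs through an arithmetic progression $D_i$ with $B$ elements and difference $64A_i$. All elements of $D_i$ have absolute value at most $A_{i-1}-A_i$.

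\begin{lemma}
\label{lem:digits}
Let $\theta$ be generic, with depth $m$.
\begin{enumerate}
\item We have $-15A_i\le X_i\le A_i$ for $0\le i\le m$, and $X_{i-1}=t_i+X_i$ for $i\in[m]$.
\item If $m=q$, then $\Lambda'=X_0-X_q$. If $0\le m<q$, then $\Lambda'\ge X_0+14A_{m+1}$.
\item If $\theta=R+\sum_i\tau_i+y$ with $\tau_i\in D_i$ and $|y|<A_q$, then $m=q$, the digits are $\tau_1,\dots,\tau_q$, and $X_q=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $X_{i-1}'=1$, and put $s=X_i'$. Lemma~\ref{lem:fold}(i) gives
\begin{equation}
\label{eq:block}
X_{i-1}=\sum_{j=1}^{\ell}s_{i,j}2^{-j}A_{i-1}+s\,(31A_i+X_i).
\end{equation}

(i) The identity is~\eqref{eq:block} with $s=1$, and the lower bounds hold by definition. We have $X_0\le A_0$. Let $i\in[m]$, and assume $X_{i-1}\le A_{i-1}$. If $X_{i-1}<-A_{i-1}$, then every fold of block $i$ is positive and has derivative $-1$, so $i$ is not regular. Hence $|X_{i-1}|\le A_{i-1}$. This implies $|V_{i,j}|\le2^{-j}A_{i-1}$ for all $j$, and so $X_i\le A_i$.

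(ii) By~\eqref{eq:block}, the $i$-th summand of $\Lambda$ has derivative
\[
X_{i-1}+23A_i-s\,(23A_i+X_i).
\]
For $i\le m$ this equals $X_{i-1}-X_i$, so the first $m$ summands contribute $X_0-X_m$. Now let $i=m+1\le q$. If $s=1$, the derivative is $X_m-X_i$, with $X_i<-15A_i$. If $s=-1$, it is $X_m+46A_i+X_i$, with $X_i\ge-31A_i$. In both cases it is at least $X_m+15A_i$. The later summands contribute at least $-A_i$.

(iii) Put $y_i=y+\sum_{i'>i}\tau_{i'}$. Downward induction gives $|y_i|<A_i$. In particular, $X_0=y_0$ and $X_0'=1$. Suppose $X_{i-1}=y_{i-1}$ and $X_{i-1}'=1$. Then
\[
X_{i-1}=(\tau_i-31A_i)+16A_i+(15A_i+y_i),\qquad |15A_i+y_i|<16A_i .
\]
Lemma~\ref{lem:fold}(ii) yields $t_i=\tau_i$, $X_i'=1$ and $X_i=y_i$.
\qed
\end{proof}

\subsection{Tables}
\label{sec:tables}

Now give each toll $\theta_h$ its own chain, marked by a superscript $h$. We refer to block $i$ of chain $h$ as $(h,i)$. The next lemma turns any function of a few digits into a directional derivative.

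\begin{lemma}
\label{lem:table}
Let $S$ be a nonempty set of at most $r$ blocks, and let $M\ge1$ be an integer. Let $g$ map $\prod_{(h,i)\in S}D_i$ to even integers of absolute value at most $M$. One can add $O(B^r)$ gates and form an integral linear combination $\Psi$ of the new gates, the folds of the blocks in $S$, and one term $X_0^h$ of a chain meeting $S$, with the following properties.
\begin{enumerate}
\item The new gates use only each other and the terms $X^h_{i-1},X^h_i$ with $(h,i)\in S$. The coefficient of each new gate is positive and at least the sum of the coefficients of its descendants. The new offsets are $O(R)$.
\item The absolute values of the coefficients of $\Psi$ sum to at most $G^rM$.
\item Let $\theta$ be generic, and suppose that $\theta_h$ has depth at least $i$ for all $(h,i)\in S$. Then $\One^\top\nabla\Psi=g\bigl((t^h_i)_{(h,i)\in S}\bigr)$.
\end{enumerate}
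\end{lemma}

We call $\Psi$ a \emph{table} for $g$. Its \emph{level} is the largest $i$ with $(h,i)\in S$ for some $h$, and its \emph{mass} is the sum in~(ii).

\begin{proof}
List $S$ as $(h_1,i_1),\dots,(h_p,i_p)$, where $i_p$ is the level. For each $\tau=(\tau_1,\dots,\tau_p)$ in the domain of $g$, put $Y_0^\tau=X^{h_p}_{i_p}$ and, for $a\in[p]$,
\begin{align*}
Y^\tau_{2a-1}&=\max\{Y^\tau_{2a-2},\ \tau_a-X^{h_a}_{i_a-1}-32A_{i_a}\},\\
Y^\tau_{2a}&=\min\{Y^\tau_{2a-1},\ \tau_a-X^{h_a}_{i_a-1}+32A_{i_a}\}.
\end{align*}
The new gates are $Y^\tau_1,-Y^\tau_2,Y^\tau_3,\dots,-Y^\tau_{2p}$. Give the $j$-th of them the coefficient $2^{2p-j}M$ for $j<2p$. Give the last one the coefficient $M-g(\tau)/2\in(0,2M]$. Then~(i) holds. Let $\Psi^*$ be the resulting combination, summed over all $\tau$. Its coefficients sum to at most $4^pMB^p$.

Let $\theta$ be as in~(iii). Write $\partial=\One^\top\nabla$, and let $\bar t_a$ be the digit of block $(h_a,i_a)$. By Lemma~\ref{lem:digits}(i),
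\[
\bigl|(\tau_a-X^{h_a}_{i_a-1}-Y_0^\tau)-(\tau_a-\bar t_a)\bigr|
=\bigl|X^{h_a}_{i_a}+X^{h_p}_{i_p}\bigr|\le30A_{i_a},
\]
while $\tau_a-\bar t_a$ is a multiple of $64A_{i_a}$. Suppose that all earlier steps have kept the value $Y_0^\tau$. Then step $2a-1$ keeps it exactly when $\tau_a\le\bar t_a$, and step $2a$ keeps it exactly when $\tau_a\ge\bar t_a$. There are no ties in these comparisons.

We have $\partial Y_0^\tau=1$, whereas every second argument has $\partial=-1$. Hence $\partial Y_j^\tau=1$ if the first $j$ of these conditions hold, and $\partial Y_j^\tau=-1$ otherwise. Let $\nu_a$ be the number of elements of $D_{i_a}$ that are at most $\bar t_a$. Counting the tuples $\tau$ gives
\[
\sum_\tau\partial Y^\tau_{2a-1}=2\nu_aB^{p-a}-B^p,\qquad
\sum_\tau\partial Y^\tau_{2a}=2B^{p-a}-B^p .
\]
The second sum is constant. The first is affine in the derivatives of the folds, because
\[
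2\nu_a=B+1+\sum_{j=1}^{\ell}2^{\ell-j}\,\partial V^{h_a}_{i_a,j}.
\]
The last gates, with their coefficients, contribute $\sum_\tau(M-g(\tau)/2)-2M+g(\bar t)$. Altogether,
\[
\partial\Psi^*=g(\bar t)+\kappa_0+\sum_{a\in[p]}\sum_{j\in[\ell]}\kappa_{a,j}\,\partial V^{h_a}_{i_a,j},
\qquad
\kappa_{a,j}=2^{2p-2a+1}MB^{p-a}2^{\ell-j},
\]
where the integer $\kappa_0$ does not depend on $\theta$. Both $|\kappa_0|$ and $\sum_{a,j}\kappa_{a,j}$ are at most $4^pMB^p$. The combination
\[
\Psi=\Psi^*-\kappa_0X_0^{h_p}-\sum_{a,j}\kappa_{a,j}V^{h_a}_{i_a,j}
\]
satisfies~(iii), and its mass is at most $3\cdot4^pMB^p\le G^rM$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:np}}
\label{sec:np}

Membership in NP follows from Lemma~\ref{lem:integer} below: one guesses an integral toll and computes its revenue by LP.

For hardness, we reduce from \textsc{Partition}~\cite{GJ}, using two perturbed copies of one network as in~\cite{DS}. Given positive even integers $a_1,\dots,a_n$, the question is whether $a^\top s=0$ for some $s\in\{\pm1\}^n$. In this section only, put
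\[
U=2\sum_ja_j,\qquad A=2^nU,\qquad R=8A^2,\qquad \Theta=R+A .
\]
Let $x=\min\{\theta,\Theta\}-R$. For each $\sigma\in\{+,-\}$, define folds by $V_0^\sigma=x$ and
\[
V_j^\sigma=|V_{j-1}^\sigma|-(2^{n-j}U+\sigma a_j)\quad(j\in[n]),\qquad V_{n+1}^\sigma=|V_n^\sigma| .
\]
Give $V_j^\sigma$ the weight $\lambda_j=2^{n-j}U$ for $j\le n$, and the weight $\lambda_{n+1}=U$ for $j=n+1$. Give the input the weight $2R$. Since $\lambda_j=\sum_{i>j}\lambda_i$ for $j\le n$, these weights are dominant.

Let $d^\sigma$ be the derivative of $\sum_j\lambda_jV_j^\sigma$ with respect to $x$, and put $d=d^++d^-$. By Lemma~\ref{lem:circuit}, a generic toll $\theta>\Theta$ earns nothing, and a generic toll $\theta<\Theta$ earns
\begin{equation}
\label{eq:linrev}
(R+x)(2R-d)=2R^2+R\,(2x-d)-xd .
\end{equation}

\begin{lemma}
\label{lem:stair}
For $s\in\{\pm1\}^n$, put $p(s)=\sum_js_j2^{n-j}U$. At each point $p(s)+\sigma a^\top s$, the step function $d^\sigma$ jumps from $p(s)-U$ to $p(s)+U$. It has no other jumps.
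\end{lemma}

\begin{proof}
By downward induction on $j$, the sum $\sum_{i\ge j}\lambda_iV_i^\sigma$ is a convex nondecreasing function of $V_j^\sigma$. Indeed, its part with $i>j$ is then convex in $V_j^\sigma$, with slopes at least $-\lambda_j$. Hence $d^\sigma$ is nondecreasing. Also $|d^\sigma|\le\sum_j\lambda_j=A$.

At $x=p(s)+\sigma a^\top s+y$ with $0<|y|<1$, Lemma~\ref{lem:fold}(ii) applies to the first $n$ folds. It gives $d^\sigma=p(s)+U\operatorname{sign}(y)$. These $2^n$ jumps have total height $2A$, so there is no room for others.
\qed
\end{proof}

The numbers $p(s)$ are the odd multiples of $U$ in $(-A,A)$, and $|a^\top s|\le U/2$. Thus $d$ has two jumps near each $p(s)$, at $p(s)\pm|a^\top s|$. The left limit of $2x-d$ is $2U-2|a^\top s|\ge U$ at the first jump. At the second jump, if it is distinct, the left limit is $2|a^\top s|\le U$. After the last jump, $2x-d\le0$. Therefore
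\[
\sup_{|x|<A}(2x-d)=2U-2\min_s|a^\top s| .
\]
For $x\le-A$ we have $d=-2A$, so the revenue increases with $x$ and these tolls can be ignored. For $|x|<A$ we have $|xd|\le2A^2=R/4$. By~\eqref{eq:linrev}, $\OPT\ge2R^2+(2U-1)R$ holds if and only if $a^\top s=0$ for some $s$.

The network is a sequence of pairs of nodes, with the input pair in the middle. Consecutive pairs are completely joined, and the only other arcs are the two inside the input pair. The unions of consecutive pairs form a path decomposition of width three. For a plane drawing, place the $m$-th pair at $(\pm m,0)$ if $m$ is odd and at $(0,\pm m)$ if $m$ is even, and join consecutive pairs by straight segments. The two input nodes lie on a common quadrilateral face, in which we draw the two remaining arcs. This proves the first claim.

For the second claim, let $e$ be the tolled arc. We run the successive shortest path algorithm, starting from a cheapest flow $f^0$ with $f_e^0=0$. In step $i$, we find a cheapest simple residual cycle that uses $e$ forward, and let $-\theta_i$ be its cost without the toll. We stop if no such cycle exists or if $\theta_i\le0$. Otherwise we augment as much as possible and obtain $f^i$. The amount is finite because $c\ge0$.

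The least cost of a flow with a prescribed value on $e$ is a convex function of that value, and its negative slopes are $-\theta_1\le-\theta_2\le\cdots$. For a toll $\theta>0$, the largest optimal flow on $e$ is thus $f_e^i$, where $i$ is the last index with $\theta_i\ge\theta$ (and $i=0$ if there is none). Hence $\OPT$ is the largest of $0$ and the numbers $\theta_if^i_e$.

A graph of treewidth at most two contains no subdivision of $K_4$. By Duffin's theorem~\cite{Duffin}, two simple cycles of such a graph that traverse $e$ in the same direction traverse every common edge in the same direction. Each augmentation brings some arc to one of its bounds, so that arc is never traversed again. The number of steps is therefore at most the number of arcs.
\qed

\section{Proof of Theorem~\ref{thm:seth}}
\label{sec:seth}

We return to the parameters~\eqref{eq:param}. We first make the revenue of one toll almost independent of its digits, and then encode a formula in the digits of $k$ tolls.

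\subsection{Almost Constant Revenue}

Consider one chain. If the toll is $R+x$ and the demand is $R-F(x)$ with $F(x)=Rx/(R+x)$, then the revenue is exactly $R^2$. Put
\[
P(x)=\sum_{e=2}^{r}(-1)^{e-1}\frac{x^e}{R^{e-1}} .
\]
For $|x|\le15A_0$, the choice $A_0/R=G^{-r-2}$ gives
\begin{equation}
\label{eq:taylor}
|F(x)-x-P(x)|=\frac{|x|^{r+1}}{R^{r-1}(R+x)}=O(1),\qquad |P'(x)|=O(G^{-r-2}).
\end{equation}
The first bound uses $A_0G^{-r(r+2)}=G^{1-r}$. The function $\Lambda$ already supplies the linear part $x$ of $F$. We supply $P$ by tables.

Expand
\[
P(t_1+\dots+t_q)=\sum_SP_S(t_S),
\]
where $P_S$ collects the monomials whose set of variables is exactly $\{t_i:i\in S\}$. Only sets with $1\le|S|\le r$ occur. Let $i=\max S$. Every monomial of $P_S$ has a factor $t_i$ and at least one further factor $t_{i'}/R$. Hence, on digits,
\[
|P_S|=O(A_{i-1}G^{-r-2})=O(A_iG^{-r-1}).
\]
Round each value of $P_S$ to a nearest even integer, and apply Lemma~\ref{lem:table}. The resulting table has level $i$ and mass $O(A_i/G+G^r)=O(A_i/G)$. Let $\Psi$ be the sum of these $O(1)$ tables, and define
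\[
\rho(\theta)=\theta\cdot(RX_0-\Lambda-\Psi)' .
\]

\begin{lemma}
\label{lem:flat}
Let $\theta$ be generic, with depth $m$.
\begin{enumerate}
\item If $m=q$, then $\rho\le R^2+4RA_q$. If also $|X_q|\le A_q$, then $\rho\ge R^2-4RA_q$.
\item If $m<q$, then $\rho\le R^2-6RA_{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $m=-1$. If $\theta>\Theta$, then $\rho=0$. Otherwise $\theta<R-15A_0$. Since $|\Lambda'+\Psi'|\le3A_0$, we then have $\rho\le(R-15A_0)(R+3A_0)$. Both values are at most $R^2-6RA_0$.

Now let $m\ge0$. Then $\theta=R+X_0\in[R/2,2R]$, and
\[
\rho=R^2-\theta\Delta,\qquad\text{where }\Delta=\Lambda'+\Psi'-F(X_0).
\]
By Lemma~\ref{lem:table}(iii), the tables of level at most $m$ contribute $P(t_1+\dots+t_m)+O(1)$ to $\Psi'$. By Lemma~\ref{lem:digits}(i), $t_1+\dots+t_m=X_0-X_m$ and $|X_m|\le15A_m$. So by~\eqref{eq:taylor}, this contribution equals
\[
F(X_0)-X_0+O(A_mG^{-r-2}+1).
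\]

If $m=q$, there are no other tables. Lemma~\ref{lem:digits}(ii) gives $|\Delta+X_q|\le A_q$, and~(i) follows because $X_q\le A_q$.

If $m<q$, the other tables contribute at most their total mass in absolute value, which is $O(A_{m+1}/G)$. Lemma~\ref{lem:digits}(ii) then gives $\Delta\ge14A_{m+1}-O(A_{m+1}/G)\ge13A_{m+1}$. This proves~(ii).
\qed
\end{proof}

\subsection{The Reduction}

Let an $r$-CNF formula with $n$ variables and no empty clause be given. Put $q_0=q-r-1$ and $\ell=\lceil n/(kq_0)\rceil$. We may assume that $n$ is large. Identify the variables with distinct signs $s^h_{i,j}$, where $h\in[k]$, $i\in[q_0]$ and $j\in[\ell]$. The digits of the blocks in $[k]\times[q_0]$ then determine a truth assignment, and every assignment arises in this way.

For each nonempty set $S\subseteq[k]\times[q_0]$ of at most $r$ blocks, define a function $g_S$ of their digits. It equals $12kA_q$ if the digits falsify a clause all of whose variables belong to blocks of $S$, and it equals $0$ otherwise. Let $\Psi^0$ be the sum of the tables for the $g_S$. There are $O(1)$ of them, so their total mass is
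\begin{equation}
\label{eq:mass}
\mu=O(G^rA_q)=O(A_{q_0}/G).
\end{equation}

Our circuit consists of the $k$ chains and the gates of all tables. We define its weights by collecting coefficients in
\[
\sum_j\lambda_jZ_j=\mathrm{const}+\sum_{h=1}^k\bigl(-RX_0^h+\Lambda^h+\Psi^h\bigr)+\Psi^0 ,
\]
where $\Lambda^h$ and $\Psi^h$ are the functions $\Lambda$ and $\Psi$ of chain $h$.

\begin{lemma}
\label{lem:dominant}
These weights are dominant.
\end{lemma}

\begin{proof}
For the gates of a table, this is Lemma~\ref{lem:table}(i). Since $X_0^h=-Z_h-R$, an input has weight $R-O(A_0)$, while all gates together have weight $O(A_0)$.

Consider a fold of block $(h,i)$. Its coefficient in $\Lambda^h$ exceeds the sum of the coefficients of all later folds of the chain. The margin is at least $8A_i-A_i$ for the last fold of the block, and at least $32A_i-8A_i-A_i$ for the others. A table can change the weight of this fold or a later one, or contain one of its descendants, only if the table has level at least $i$. Such tables have total mass $O(A_i/G)$, which is less than $7A_i$.
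\qed
\end{proof}

Apply Lemma~\ref{lem:circuit}. In the resulting instance, a generic toll vector earns
\begin{equation}
\label{eq:rev}
\sum_{h=1}^k\rho(\theta_h)-\theta^\top\nabla\Psi^0 .
\end{equation}

\begin{lemma}
\label{lem:gap}
If the formula is satisfiable, then $\OPT\ge kR^2-5kRA_q$. Otherwise, $\OPT\le kR^2-7kRA_q$.
\end{lemma}

\begin{proof}
At a generic point, $\|\nabla\Psi^0\|_1\le\mu$. If every toll has depth at least $q_0$, then $|\theta_h-R|\le15A_0$ for all $h$. Lemma~\ref{lem:table}(iii) and~\eqref{eq:mass} then give
\begin{equation}
\label{eq:clause}
\Bigl|\theta^\top\nabla\Psi^0-R\sum_Sg_S\Bigr|\le15A_0\mu\le RA_q ,
\end{equation}
where the $g_S$ are evaluated at the digits of $\theta$.

Suppose the formula is satisfiable. By Lemma~\ref{lem:digits}(iii) and the density of generic points, there is a generic $\theta$ whose digits encode a satisfying assignment, with all depths equal to $q$ and all $|X_q^h|<A_q$. All $g_S$ vanish there. By Lemma~\ref{lem:flat}(i) and~\eqref{eq:clause}, the revenue~\eqref{eq:rev} is at least $kR^2-(4k+1)RA_q$.

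Suppose the formula is unsatisfiable, and let $\theta$ be generic. By Lemma~\ref{lem:flat}, $\rho(\theta_h)\le R^2+4RA_q$ for every $h$. If all depths are at least $q_0$, then $\sum_Sg_S\ge12kA_q$. By~\eqref{eq:clause}, the revenue is at most $kR^2-(8k-1)RA_q$.

Otherwise, some toll has depth below $q_0$, and it satisfies $\rho\le R^2-6RA_{q_0}$. The partial derivative of $\Psi^0$ in $\theta_h$ vanishes when $\theta_h>\Theta$. Hence $|\theta^\top\nabla\Psi^0|\le2R\mu\le RA_{q_0}$. The revenue is thus at most $kR^2+4kRA_q-5RA_{q_0}\le kR^2-7kRA_q$.

The formula for $\OPT$ in Lemma~\ref{lem:circuit} completes the proof.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:seth}]
The circuit has $O(G^r)$ gates, and its weights and offsets are $O(R)$, where $R=G^{\,q+2r+3}$. Hence
\[
W=O(G^{\,q+3r+3}),\qquad L=O(G^{\,r+1}),\qquad G=O(2^{n/(kq_0)}).
\]
The instance is constructed in time polynomial in $G^r$ and in the size of the formula. By Lemma~\ref{lem:gap}, the value $\OPT$ decides satisfiability. So does any number in $[(1-\varepsilon)\OPT,\OPT]$ for $\varepsilon=1/R$, because
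\[
(1-1/R)(kR^2-5kRA_q)>kR^2-7kRA_q .
\]

Suppose that an algorithm as in~(i) or~(ii) exists. Then there is a constant $C$, independent of $r$, such that $r$-SAT is decided in time $2^{\gamma_rn}\operatorname{poly}(n)$, where
\[
\gamma_r=\frac{(k-\delta)(r^2+3r+3)+C(r+1)}{k\,(r^2-r-1)} .
\]
As $r\to\infty$, $\gamma_r$ tends to $1-\delta/k$. Thus $r$-SAT is decided in time $O(2^{(1-\delta/(2k))n})$ for all large $r$, and hence for all $r$. This contradicts SETH.
\qed
\end{proof}

\section{Matching Algorithms}
\label{sec:alg}

We now prove Theorem~\ref{thm:alg}. Let $v$ be the number of nodes. The exact algorithm rests on a standard integrality argument.

\begin{lemma}
\label{lem:integer}
Problem~\eqref{P} has an integral optimal solution in which every toll is at most $(k+1)vW$.
\end{lemma}

\begin{proof}
Let $f^0$ be a feasible flow that avoids $T$. Every feasible pair satisfies $\theta^\top f_T\le\varphi(\theta)\le c^\top f^0$, so the revenue is bounded. For fixed $\theta$, the best optimal flow can therefore be taken to be a vertex of the flow polyhedron. There are finitely many vertices, and they are integral.

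A fixed vertex $f$ is optimal for $\theta$ exactly when some node potentials satisfy complementary slackness with it. Together with $\theta\ge0$, this is a totally unimodular system in the tolls and potentials, with integral right-hand side. If it is feasible, the bounded linear function $\theta^\top f_T$ attains its maximum on it at an integral point. So there is an integral optimal pair $(\theta,f)$.

Decompose $f^0-f$ into sign-compatible simple cycles. They are residual cycles of $f$, so their costs, including tolls, are nonnegative. They traverse tolled arcs only backward, and every tolled arc with $f_e>0$ lies on one of them. Hence $\theta_e\le vW$ for each such arc.

Now lower every toll above $(k+1)vW$ to that value. This affects only arcs without flow, so the revenue is unchanged. A simple residual cycle through an affected arc costs at least $(k+1)vW-vW-kvW=0$. Thus $f$ remains optimal.
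\qed
\end{proof}

For one toll, a geometric grid of tolls gives an approximation scheme, since demand is monotone. For several tolls, rounding may move flow from one tolled arc to another. We avoid this by placing the grid on the difference between scaled tolls and scaled flows. This is Minty's parametrization of a monotone relation~\cite{Minty}.

\begin{proof}[Theorem~\ref{thm:alg}]
For the exact algorithm, enumerate the toll vectors allowed by Lemma~\ref{lem:integer}. For each of them, solve the follower's LP and then maximize the revenue over its optimal face.

For the approximation, let $(\theta^*,f^*)$ be as in Lemma~\ref{lem:integer}. If $\OPT=0$, zero tolls are optimal, so assume $\OPT\ge1$. Guess the support $I$ of $\theta^*$, and powers of two $\sigma_e$ ($e\in I$) and $Q$ such that
\[
\sigma_e\le\theta^*_e<2\sigma_e,\qquad Q\le\OPT<2Q .
\]
For fixed $k$ there are $L^{O(1)}$ guesses. Tolls outside $I$ are set to zero. For a pair $(\theta,f)$ and $e\in I$, write $\alpha_e=\theta_e/\sigma_e$ and $\beta_e=\sigma_ef_e/Q$. The revenue of the pair is $Q\alpha^\top\beta$. The optimal pair has $\alpha^*\in[1,2]^I$ and $\beta^*\in[0,2]^I$, so $z^*=\alpha^*-\beta^*$ lies in $[-1,2]^I$.

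For rational $z\in\mathbb{R}^I$, minimize
\[
c^\top f+Q\sum_{e\in I}\bigl(z_e\beta_e+\beta_e^2/2\bigr)
\]
over the feasible flows. This convex quadratic program is bounded below, and it can be solved exactly in polynomial time~\cite{KTK}. By first-order optimality, its solution is a minimum-cost flow for the tolls $\theta_e=\sigma_e(z_e+\beta_e)$. The resulting pair has $\alpha-\beta=z$. By~\eqref{eq:mono}, $(\alpha-\alpha^*)^\top(\beta-\beta^*)\le0$, and therefore
\[
\|\alpha-\alpha^*\|_2^2+\|\beta-\beta^*\|_2^2\le\|z-z^*\|_2^2 .
\]

Put $\eta=\varepsilon/(5k)$. Let $z$ range over a grid of $O(\varepsilon^{-k})$ points that comes within distance $\eta$ of every point of $[-1,2]^I$. For the grid point nearest to $z^*$, we have $\alpha\ge0$ and
\[
\alpha^\top\beta\ \ge\ \alpha^{*\top}\beta^*-4\sqrt{k}\,\eta-\eta^2\ \ge\ \alpha^{*\top}\beta^*-\varepsilon .
\]
Its revenue is at least $\OPT-\varepsilon Q\ge(1-\varepsilon)\OPT$. We return the best pair with nonnegative tolls over all guesses and grid points, including the pair with zero tolls.
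\qed
\end{proof}

\section{Conclusions}
\label{sec:conc}

A single price remains hard when the leader maximizes revenue and the follower ships one good through an uncapacitated acyclic planar network. For one toll, the boundary lies between treewidth two and treewidth three. For any fixed number $k$ of tolls, the problem is pseudo-polynomial and has a fully polynomial approximation scheme. Under SETH, the best exponent of both $W$ and $1/\varepsilon$ is exactly $k$.

Two questions remain open. We do not claim that the networks of Theorem~\ref{thm:seth} are planar, and we do not know whether planarity allows a smaller exponent. It would also be interesting to characterize all minor-closed classes of networks on which one toll can be optimized in polynomial time.

\end{document}
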